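\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sgn}{sgn}

\title{Doubly-Robust Inference for Conditional Average Treatment Effects when the Correct Model Varies across Unknown Subgroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

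\begin{document}
\maketitle

\begin{abstract}
The doubly-robust confidence bands of Baybutt and Navjeevan (2023) for conditional average treatment effects require a logistic propensity score model or a linear outcome model to hold for the whole population. We show that it is enough for one of the two to hold within each cell of an unknown partition, such as the leaves of a shallow decision tree. The correct model and its coefficients may change from cell to cell, the other nuisance function need only be bounded, and both models may be wrong globally. We average augmented inverse propensity weighted signals along a sequential forecasting procedure. Series regression on this one signal gives asymptotically exact pointwise and uniform inference, in polynomial time when Lasso pilots are used. With one cell, $k$ B-splines and $s$ relevant controls out of $d$, the sparsity requirement for pointwise inference improves from $s\log d=o(\sqrt n/k^{3/2})$ to $s\log d=o(\sqrt n\vee k)$, and $k$ may be nearly as large as $n$. A lower bound shows that our sparsity condition is necessary, including its dependence on the number of cells.
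\end{abstract}

\section{Introduction}

Let $D\in\{0,1\}$ be a treatment, let $Y_1,Y_0$ be potential outcomes, and let $Y=DY_1+(1-D)Y_0$ be the observed outcome. Suppose treatment is unconfounded given controls $Z\in\R^d$, where $d$ may far exceed the sample size $n$. For a subvector $X\in\cX$ of fixed dimension $d_x$, we want confidence bands for the conditional average treatment effect (CATE)
\begin{equation}
\E[Y_1-Y_0\mid X=x].
\end{equation}
The usual estimator regresses an augmented inverse propensity weighted (aIPW) signal on $k$ basis functions of $X$. The signal depends on a fitted propensity score and a fitted outcome regression.

Baybutt and Navjeevan (2023), henceforth BN, show that Wald-type pointwise and uniform inference can be made valid when either a logistic propensity score model or a linear outcome model is correct.\footnote{All comparisons are with the January 2023 arXiv version.} They fit one pair of models for each basis function and assume that all of these fits, including the misspecified ones, have $s$-sparse limits. For B-splines they need $sk^{3/2}\log d=o(\sqrt n)$, and their bands also need $k^5\log^5n=o(n)$.

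The aIPW identity asks for less than one globally correct model. Its bias is the expectation of a product of two errors, so it vanishes if \emph{for each unit} one of the errors is zero. Treatment might follow a simple protocol for one group of patients while outcomes follow a simple equation for another. A researcher who knew the groups could treat them separately. When the groups are unknown, however, global fits of both models are contaminated, and the usual doubly-robust estimators can be inconsistent.

This paper proves the conclusions of BN's pointwise and uniform inference theorems (their Theorems 4.1 and 4.4) under this weaker form of robustness. The researcher lists a large class of possible subgroups. We assume that some partition of the population into members of this class has one correct sparse model on each cell. The procedure never estimates the partition, and it is not told the sparsity or which model holds where. No sparsity, smoothness or convergence is assumed for the misspecified side.

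The rate conditions improve even with a single cell. For $d\ge n$, pointwise inference is valid when
\[
s\log d=o(\sqrt n\vee k)\qquad\text{and}\qquad k\log^2d=o(n),
\]
and uniform inference costs only further powers of $\log n$. The bands therefore accommodate any H\"older smoothness $\beta>0$, whereas undersmoothing together with $k^5=o(n)$ requires $\beta>2d_x$. With $J$ cells that each spread over $\cX$, it suffices for pointwise inference that $J(s+\sqrt k)\log d=o(\sqrt n)$ and that no cell is too small.

Our estimator differs from that of BN, and some requirements are new. We split the sample, use a local basis such as B-splines, and assume known bounds on the outcome scale and the log-odds of treatment. The polynomial-time version uses a two-sided restricted design condition in place of their compatibility condition. A second version needs no design condition and lets both models be only approximately right on each cell, but it takes exponential time.

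\paragraph{Prior Literature.}
Semenova and Chernozhukov (2021) develop series inference for the CATE when both nuisance functions are estimated consistently. Tan (2020) and Smucler et al.\ (2019) allow one misspecified model with a sparse limit for scalar targets, and Wu et al.\ (2021) and BN carry this approach to conditional effects. For the average effect, Athey et al.\ (2018) allow an arbitrary propensity score and Wang and Shah (2024) allow an arbitrary outcome regression. Liu et al.\ (2023) allow either, without knowing which, when $s\log d=o(\sqrt n)$. Our linear instruments are local versions of their balancing conditions. Van der Laan et al.\ (2024) obtain doubly-robust inference from isotonic calibration, and Han and Wang (2013) allow several candidate models. All of these results need some nuisance function to be estimated consistently on the whole population.

The closest result to our first-stage bound is due to Gu (2026). For scalar targets he obtains a remainder equal to the product of two global approximation errors plus a squared stochastic error, with a procedure tuned to these errors. Lemma~\ref{lem:oracle} gives a bound of this form without such tuning and on all subgroups at once. The second feature is what allows both global approximation errors to stay bounded away from zero. We know of no earlier inference result under our subgroup assumption, even for the average effect.

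The forecasting step borrows from online learning. The fixed-point forecast is defensive forecasting (Vovk et al., 2005), the second-order weights with several learning rates follow Koolen and van Erven (2015), and predictors restricted to subgroups are the specialists of Freund et al.\ (1997). The resulting moment conditions are a form of multicalibration (H\'ebert-Johnson et al., 2018), obtained by online-to-batch conversion as in Gupta et al.\ (2022). Kern et al.\ (2024) use related post-processing to protect CATE estimates against covariate shift. Our second-stage analysis follows Belloni et al.\ (2015) and Cattaneo et al.\ (2020), and the lower bound uses the sparse mixture method of Cai and Guo (2017).

\paragraph{Paper Structure.}
Section~\ref{sec:setup} gives the model and the procedure. Section~\ref{sec:overview} bounds the first-stage bias. Section~\ref{sec:main} states the inference theorems and the lower bound, Section~\ref{sec:cate} combines the two treatment arms, and Section~\ref{sec:conclusion} concludes. The appendices contain the proofs.

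\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|b\|_0$ for the number of nonzero entries of $b$, and $\|\cdot\|_{\rm row}$ for the largest absolute row sum of a matrix. The constants $c,C>0$ may change from line to line and depend only on the constants in the assumptions. The distribution may change with $n$, so the results are uniform over distributions satisfying the assumptions with common constants and rates. Throughout, $1\le s,k\le n$ and $n$ is sufficiently large.

\section{Setup}\label{sec:setup}

As in BN, we first study one arm,
\[
g_0(x):=\E[Y_1\mid X=x],
\]
and return to the CATE in Section~\ref{sec:cate}.

\subsection{Setting}

Let $\pi^\star(Z)=\E[D\mid Z]$, $m^\star(Z)=\E[Y\mid D=1,Z]$ and $w^\star=1/\pi^\star$.

\begin{assumption}[Identification and Moments]\label{as:id}
For a known constant $M\ge1$:
\begin{enumerate}[(i),nosep]
\item the observations $(Y_i,D_i,Z_i)$ are i.i.d.\ and $(Y_1,Y_0)\perp D\mid Z$;
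\item $|\logit\pi^\star(Z)|\le M$ almost surely;
\item $\E[\exp(Y_1^2/M^2)\mid Z]\le2$ and $\Var(Y_1\mid Z)\ge c$ almost surely.
\end{enumerate}
\end{assumption}

It follows that $|m^\star|\le M$, so $\theta^\star:=(m^\star,w^\star)$ takes values in the rectangle
\[
\Theta:=[-2M,2M]\times[1,1+e^{2M}].
\]
For $\theta\in\Theta$ the aIPW signal is $Y(\theta):=\theta_1+D\theta_2(Y-\theta_1)$. It satisfies
\begin{equation}\label{eq:product}
\E[Y(\theta)-Y_1\mid Z]=-\pi^\star(Z)\{m^\star(Z)-\theta_1\}\{w^\star(Z)-\theta_2\}.
\end{equation}
Let $p(x)=(p_1(x),\dots,p_k(x))'$ be the basis, let $Q=\E[p(X)p(X)']$, and let $r_k=g_0-p'Q^{-1}\E[p(X)Y_1]$ be the approximation error.

\begin{assumption}[Local Basis]\label{as:basis}\leavevmode
\begin{enumerate}[(i),nosep]
\item $0\le p_j\le C\sqrt k$, and $p_j$ vanishes outside a set $\cX_j$ with $\Pr(X\in\cX_j)\le C/k$.
\item Each $\cX_j$ meets at most $C$ of the others, and $\inf_x\|p(x)\|\ge c\sqrt k$.
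\item $\|Q^{-1}\|_{\rm row}\le C$.
\end{enumerate}
\end{assumption}

Tensor-product B-splines with equally spaced knots, multiplied by $\sqrt k$, satisfy this assumption when $X$ has a density on $[0,1]^{d_x}$ that is bounded above and away from zero (Cattaneo et al., 2020). Taking $X$ constant and $k=1$ gives the average effect.

The researcher also fixes a finite class $\cA$ of subsets of $\R^d$, the possible subgroups. Each $A\in\cA$ comes with regressors $Z_A$, a known function of $Z$ with at most $d$ coordinates, each bounded by $M$. The default is $Z_A=Z$, but one may, for instance, drop a dummy that is constant on $A$. Put
\[
L:=\log(nd|\cA|),\qquad S:=sL.
\]
A \emph{partition} is a collection of disjoint cells $A_1,\dots,A_J\in\cA$ of positive probability with $\Pr(Z\notin\bigcup_rA_r)\le1/n$.

\begin{assumption}[One Correct Model in Each Cell]\label{as:cells}
There is a partition such that, for each of its cells $A$, some vector $b_A$ with $\|b_A\|_0\le s$ satisfies
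\[
m^\star(Z)=b_A'Z_A\ \text{ a.s.\ on }A\qquad\text{or}\qquad\logit\pi^\star(Z)=b_A'Z_A\ \text{ a.s.\ on }A.
\]
\end{assumption}

Ordinary double robustness is the case $J=1$. The leading choice of $\cA$ is the class of boxes that restrict a bounded number of coordinates to intervals with endpoints on a grid of mesh $n^{-3}$. This class has polynomial size, so $L\asymp\log(nd)$. Up to probability $1/n$, it contains the leaves of every tree of bounded depth that splits on binary variables or on bounded variables with bounded densities.

\begin{example}\label{ex}
Let $Z=(1,V,X)$ with $V$ uniform on $[-1,1]$ and independent of $X$, and let $Y_1$ be binary. Take $(m^\star,\pi^\star)=(3/4,2/3)$ if $|V|>1/2$ and $(1/4,1/3)$ otherwise, so that $g_0=1/2$. Assumption~\ref{as:cells} holds with three intervals and $s=1$. By symmetry, the population first-order conditions of BN are solved for every basis function by the constant fits $\bar\pi=1/2$ and $\bar m=7/12$. Their limiting signal therefore has conditional mean $7/12$.
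\end{example}

\subsection{Estimator and Inference Procedure}

Split the sample into folds of sizes $N=\lfloor n/3\rfloor$, $N$ and $n_3=n-2N$. The first fold is used to build a \emph{library}. For each $A\in\cA$, this is a finite set $\cC_A$ of $\Theta$-valued candidate functions $(m,w)$, with positive prior weights $\nu_A(m,w)$ summing to at most one. Section~\ref{sec:library} gives two choices.

Let $\kappa=10e^{2M}$ and $\xi=\max_j\sup_xp_j(x)$. For each $j\le k$, $A\in\cA$ and $(m,w)\in\cC_A$, consider the \emph{instruments}
\begin{equation}\label{eq:instruments}
h(z,\theta)\in\big\{\,m(z)-\theta_1,\quad w(z)-\theta_2,\quad z_{A,l},\quad(w(z)-1)z_{A,l}\,\big\},
\end{equation}
where $l$ runs over the coordinates of $z_A$. With $e_1,e_2$ the unit vectors of $\R^2$, form the \emph{tests}
\[
\phi(z,\theta)=\pm2^{-r}\,\frac{p_j(x)\one_A(z)h(z,\theta)}{\xi\kappa^2}\,e_i,\qquad i\in\{1,2\},\quad r=0,\dots,\lceil\log_2n\rceil.
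\]
Each test is affine in $\theta$ and has norm at most one on $\Theta$. The tests attached to $(j,A,m,w)$ share the mass $\nu_A(m,w)/(k|\cA|)$ equally. This defines initial weights $W_0(\phi)$ with total at most one.

Now pass through the second fold, indexed by $t=1,\dots,N$. Put $F_t(z,\theta)=\sum_\phi W_{t-1}(\phi)\phi(z,\theta)$, and define the forecast $\theta^t(z)\in\Theta$ by
\begin{equation}\label{eq:VI}
F_t(z,\theta^t(z))'\{\vartheta-\theta^t(z)\}\le0\qquad\text{for all }\vartheta\in\Theta.
\end{equation}
Then observe the $t$-th data point and update the weights:
\begin{equation}\label{eq:update}
W_t(\phi)=W_{t-1}(\phi)\exp\{\phi_t'\rho_t-\|\phi_t\|^2\},\qquad
\rho_t=\frac1\kappa\begin{bmatrix}D_t\{Y_t-\theta^t_1(Z_t)\}\\1-D_t\theta^t_2(Z_t)\end{bmatrix},
\end{equation}
where $\phi_t=\phi(Z_t,\theta^t(Z_t))$.

A solution of \eqref{eq:VI} exists by Brouwer's theorem, applied to the map sending $\theta$ to the projection of $\theta+F_t(z,\theta)$ on $\Theta$. It is also easy to compute. Each coordinate of a solution is at its lower endpoint with $F_{t,i}\le0$, is at its upper endpoint with $F_{t,i}\ge0$, or has $F_{t,i}=0$. This gives nine linear systems in two unknowns. We take the lexicographically smallest solution, which is a semialgebraic, hence measurable, function of the coefficients of $F_t(z,\cdot)$.

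On the third fold, with sample average $\E_n$, compute the signal
\begin{equation}\label{eq:signal}
\widetilde Y:=\frac1N\sum_{t=1}^NY(\theta^t(Z))
\end{equation}
and run least squares. With $\widehat Q=\E_n[p(X)p(X)']$, set
\[
\widehat g(x)=p(x)'\widehat Q^{-1}\E_n[p(X)\widetilde Y],\qquad
\widehat\Omega=\widehat Q^{-1}\E_n[p(X)p(X)'\{\widetilde Y-\widehat g(X)\}^2]\widehat Q^{-1},
\]
and $\widehat\sigma(x)=\|\widehat\Omega^{1/2}p(x)\|/\sqrt{n_3}$. The level $1-\tau$ band is $\widehat g(x)\pm c^\star\widehat\sigma(x)$. For pointwise inference $c^\star$ is the $1-\tau/2$ normal quantile. For uniform inference it is the $1-\tau$ quantile, given the data, of
\begin{equation}\label{eq:boot}
\sup_{x\in\cX}\frac{|p(x)'\widehat G|}{\|\widehat\Omega^{1/2}p(x)\|},\qquad\widehat G\sim N(0,\widehat\Omega).
\end{equation}

\subsection{Library Selection}\label{sec:library}

Write $[u]$ for $u$ truncated to $[-2M,2M]$. On a subgroup $A$, put
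\[
m_\alpha(z)=[\alpha'z_A],\qquad w_\gamma(z)=1+\exp(-[\gamma'z_A]).
\]

The \emph{Lasso library} has one candidate per subgroup, $(m_{\widehat\alpha_A},w_{\widehat\gamma_A})$, with weight one. Let $\E_A$ denote the average over the $N_A$ first-fold observations in $A$. Then
\begin{align*}
\widehat\alpha_A&\in\arg\min_\alpha\ \E_A[D(Y-\alpha'Z_A)^2]/2+\lambda_A\|\alpha\|_1,\\
\widehat\gamma_A&\in\arg\min_\gamma\ \E_A[\log(1+e^{\gamma'Z_A})-D\gamma'Z_A]+\lambda_A\|\gamma\|_1.
\end{align*}
Here $\lambda_A=c_0\sqrt{L/N_A}$ for a sufficiently large $c_0$ depending only on $M$, and both vectors are zero if $N_A=0$. The whole procedure then runs in time polynomial in $n$, $d$ and $|\cA|$.

The \emph{exhaustive library} contains every $(m_\alpha,w_\gamma)$ whose coefficients are multiples of $n^{-2}$ in $[-n,n]$, with weight $\frac14(8dn^3)^{-\|\alpha\|_0-\|\gamma\|_0}$. At most $(2dn^3)^r$ such vectors have $r$ nonzero entries, so the weights sum to less than one.

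\section{Theory Overview}\label{sec:overview}

Let $\cT$ denote the first two folds. Given $\cT$, the pairs $(X_i,\widetilde Y_i)$ in the third fold are an i.i.d.\ regression sample. The first stage shifts the centre of the second only through the bias terms
\[
B_j:=\E[p_j(X)(\widetilde Y-Y_1)\mid\cT],\qquad j=1,\dots,k.
\]

\subsection{Uniform First-Stage Bounds}

We bound the contribution of each subgroup separately. Define
\[
B_{j,A}:=\E[p_j(X)\one_A(Z)(\widetilde Y-Y_1)\mid\cT],\qquad
\|f\|_{j,A}^2:=\E[p_j(X)\one_A(Z)f(Z)^2\mid\cT].
\]

\begin{lemma}[Subgroup Oracle Inequality]\label{lem:oracle}
Suppose Assumptions~\ref{as:id} and~\ref{as:basis} hold, and take any library. With probability at least $1-2/n$, simultaneously for all $j\le k$, $A\in\cA$ and $(m,w)\in\cC_A$,
\begin{equation}\label{eq:oracle}
|B_{j,A}|\le C\Big\{\|m^\star-m\|_{j,A}\,\|w^\star-w\|_{j,A}+\frac{\sqrt k}{n}\Big(L+\log\frac1{\nu_A(m,w)}\Big)\Big\}.
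\end{equation}
\end{lemma}

The lemma assumes no model for either nuisance function. Since it holds on all subgroups at once, we may sum it over a partition that the procedure does not know. For a partition $A_1,\dots,A_J$, define
\begin{gather*}
\underline P:=\min_r\Pr(Z\in A_r),\qquad J_*:=\max_j\#\{r:\Pr(X\in\cX_j,\,Z\in A_r)>0\},\\
\Gamma:=\max_j\sum_{r=1}^J\sqrt{k\Pr(X\in\cX_j\mid Z\in A_r)}.
\end{gather*}
Thus $J_*$ counts the cells that one basis function can meet. We always have $\Gamma\le J_*\sqrt k$. For B-splines, $\Gamma\le CJ_*$ if $X$ has a bounded density within each cell.

The Lasso library needs a design condition, which is imposed only on the true cells.

\begin{assumption}[Design]\label{as:design}
The partition in Assumption~\ref{as:cells} satisfies $S/(n\underline P)\to0$. For each of its cells $A$ and every $b$ with $\|b\|_1\le4\sqrt s\|b\|$,
\[
\E[\,|b'Z_A|\mid Z\in A]\ge c\|b\|,\qquad\E[(b'Z_A)^2\mid X,\,Z\in A]\le C\|b\|^2\ \text{ a.s.}
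\]
\end{assumption}

The first inequality follows from a restricted eigenvalue bound and a fourth-moment bound, by H\"older's inequality.

For the exhaustive library we allow approximation error. Let
\[
\delta^m_{j,r}:=\inf_\alpha\big(k\,\E[\one\{X\in\cX_j,Z\in A_r\}(m^\star-m_\alpha)^2]\big)^{1/2},
\]
where the infimum is over $\|\alpha\|_0\le s$ and $\|\alpha\|_\infty\le n$. Define $\delta^w_{j,r}$ in the same way from $w^\star-w_\gamma$, and put $\delta_n:=\max_j\sum_r\delta^m_{j,r}\delta^w_{j,r}$. Under Assumption~\ref{as:cells} with $\|b_A\|_\infty\le n$, we have $\delta_n=0$.

\begin{lemma}[First-Stage Bias]\label{lem:bias}
Suppose Assumptions~\ref{as:id} and~\ref{as:basis} hold. In each of the following cases, $\sqrt n\max_j|B_j|\le Ca_n$ with probability at least $1-C/n$.
\begin{enumerate}[(a)]
\item The Lasso library is used, Assumptions~\ref{as:cells} and~\ref{as:design} hold, and
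\begin{equation}\label{eq:anA}
a_n:=b_n+J_*L\sqrt{\frac kn},\qquad b_n:=\min\bigg\{\frac{\Gamma S}{\sqrt n},\ \sqrt{\frac S{k\underline P}}\bigg\}.
\end{equation}
\item The exhaustive library is used and, for any partition and any $s$,
\begin{equation}\label{eq:anB}
a_n:=\delta_n\sqrt{\frac nk}+J_*S\sqrt{\frac kn}.
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{Managing First-Stage Bias}

One might try to locate the cells with specification tests. But a nuisance function that is only bounded can be far from every sparse model while passing every test, so we do not rely on finding them.

Instead, think of each test as a bet that one of the two residuals in \eqref{eq:update} is correlated with an instrument. Condition \eqref{eq:VI} makes the combined bet unprofitable whatever the true value $\theta^\star(z)$ may be. No single bet can then earn much, so both residuals are nearly orthogonal to every instrument.

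Suppose a candidate $m$ is correct on $A$. Orthogonality of the \emph{outcome} residual to $m-\theta^t_1$ forces the outcome forecast to approach $m$ on $A$. Orthogonality of the \emph{propensity} residual to the same instrument says that the bias \eqref{eq:product} is small on $A$. The error in this second relation is proportional to the size of the instrument, which the first relation has just made small. The bias is therefore of second order, even though the propensity forecast need not converge. On a cell where $w$ is correct, the two residuals exchange roles.

\section{Main Results}\label{sec:main}

Let $a_n$ be given by either case of Lemma~\ref{lem:bias}, and put $T(x):=\{\widehat g(x)-g_0(x)\}/\widehat\sigma(x)$.

\subsection{Pointwise Inference}

\begin{theorem}[Pointwise Normality]\label{thm:point}
Suppose the conditions of Lemma~\ref{lem:bias}(a) or (b) hold and $a_n\to0$. Then, for every $x\in\cX$,
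\[
\sup_{t\in\R}|\Pr(T(x)\le t)-\Phi(t)|\le C\Big\{a_n+\sqrt{n/k}\,|r_k(x)|\Big\}.
\]
With probability at least $1-C/n$, we also have $c\sqrt{k/n}\le\widehat\sigma(x)\le C\sqrt{k/n}$ for all $x$.
\end{theorem}

Consider the setting of BN, with $J=1$ and $L\asymp\log d$. There $\Gamma$, $J_*$ and $\underline P$ are of order one. Case (a) then needs $s\log d=o(\sqrt n\vee k)$ and $k\log^2d=o(n)$. Case (b) needs $s\log d=o(\sqrt{n/k})$, which improves on their condition by a factor of $k$ with no design assumption. The same rates suffice for any bounded number of cells with probabilities bounded away from zero. For a class $\cA$ of polynomial size, the added robustness thus costs nothing in rates.

\subsection{Uniform Inference}

\begin{theorem}[Validity of Uniform Confidence Bands]\label{thm:band}
Suppose the conditions of Lemma~\ref{lem:bias}(a) or (b) hold, and
\[
\Big\{a_n+\sqrt{n/k}\,\sup_x|r_k(x)|\Big\}\sqrt{\log n}\to0,\qquad\frac{k\log^7n}n\to0.
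\]
Then, for fixed $\tau\in(0,1)$ and $c^\star$ computed from \eqref{eq:boot},
\[
\Pr\big(|\widehat g(x)-g_0(x)|\le c^\star\widehat\sigma(x)\text{ for all }x\in\cX\big)\to1-\tau.
\]
The maximal width of the band is $O_p(\sqrt{k\log n/n})$.
\end{theorem}

If $g_0$ is H\"older of order $\beta$ and the splines have high enough order, then $\sup_x|r_k(x)|\le Ck^{-\beta/d_x}$. The conditions on $r_k$ and $k$ are then compatible for every $\beta>0$.

\subsection{Necessity of the Conditions}

We now show that $b_n\to0$ cannot be weakened. Take B-splines with equally spaced knots on $[0,1]^{d_x}$. Let $Z=(X,G,V)$, where $G$ takes $J_z$ values and $V\in\{-1,1\}^{d-d_x-1}$. Cut $[0,1]^{d_x}$ into $J_x\le k$ congruent cubes. Let $\cA$ consist of the $J=J_xJ_z$ cells defined by one cube and one value of $G$, with $Z_A=V$.

Let $\mathcal P_n$ be the set of distributions with $(X,G)$ uniform and $r_k=0$ that satisfy Assumptions~\ref{as:id}, \ref{as:cells} and~\ref{as:design} for this partition. Here $M\ge2$, and the fixed constants $c$ and $C$ are small and large enough, respectively. In this class $J_*\asymp J_z$, $\Gamma\asymp J_z\sqrt{J_x}$ and
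\[
b_n\asymp\min\big\{J_z\sqrt{J_x}\,S/\sqrt n,\ \sqrt{JS/k}\big\}.
\]

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose $d\ge n^3$ and $JS/n\to0$. Fix $x_0\in\cX$ and $\tau<1/2$. There is $P_0\in\mathcal P_n$, under which both models are globally correct, with the following properties.
\begin{enumerate}[(i),nosep]
\item Any interval for $g_0(x_0)$ with coverage at least $1-\tau-o(1)$ uniformly over $\mathcal P_n$ has expected length at least $c(1-2\tau)b_n\sqrt{k/n}$ under $P_0$.
\item If $b_n\not\to0$, there is no estimator whose $t$-statistic at $x_0$ is asymptotically standard normal uniformly over $\mathcal P_n$ and whose standard error is at most a constant times $\sqrt{k/n}$ with $P_0$-probability tending to one.
\end{enumerate}
\end{theorem}

Hence, when $J_zL\sqrt{k/n}\to0$, the condition $b_n\to0$ is necessary and sufficient for Wald inference at the usual rate in this class. When $J_x\asymp k$, no side condition is needed: such inference is possible exactly when $J_*S\sqrt{k/n}\to0$. This shows that the second term of \eqref{eq:anB} is also sharp. We do not claim that the term $J_*L\sqrt{k/n}$ in \eqref{eq:anA} is always necessary.

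Some restriction on $\cA$ is needed as well, by the argument of Robins and Ritov (1997). In Example~\ref{ex}, set $Y_0=0$ and cut $[-1,1]$ into $n^3$ equal intervals. Replace $\{|V|>1/2\}$ by a set containing the left or right half of each interval, chosen by independent fair coins. Then $g_0=1/2$, and Assumption~\ref{as:cells} holds with two cells. With probability at least $1-1/n$ no two observations share an interval. On that event the data have the same law as under $m^\star\equiv7/12$ and $\pi^\star\equiv1/2$. So no estimator is uniformly consistent when the cells are arbitrary.

\section{Estimation of the Conditional Average Treatment Effect}\label{sec:cate}

Repeat the first stage on the same folds with $1-D$ in place of $D$, and call the resulting signal $\widetilde Y^0$. Then run the second stage on $\widetilde Y-\widetilde Y^0$.

\begin{corollary}[Inference on the CATE]\label{cor}
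Suppose the conditions of Lemma~\ref{lem:bias} hold for each arm, and let $a_n$ be the sum of the two rates. Then Theorems~\ref{thm:point} and~\ref{thm:band} hold with $g_0$ replaced by the CATE and $r_k$ by its approximation error.
\end{corollary}

The partition and the pattern of correct models may differ between the arms.

\section{Conclusion}\label{sec:conclusion}

Doubly-robust inference on the CATE does not require either working model to describe the whole population. One correct model in each cell of an unknown partition is enough. A single averaged aIPW signal then gives asymptotically exact pointwise and uniform inference. For pointwise inference, the sparsity condition matches a lower bound. Our results are asymptotic. We have not optimized the constants or the sample split, and we have not studied finite-sample performance.

\section*{References}
{\small
Athey, S., G. Imbens and S. Wager (2018). Approximate residual balancing. \emph{J. R. Stat. Soc. B} 80.

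Baybutt, A. and M. Navjeevan (2023). Doubly-robust inference for conditional average treatment effects with high-dimensional controls. arXiv:2301.06283.

Belloni, A., V. Chernozhukov, D. Chetverikov and K. Kato (2015). Some new asymptotic theory for least squares series. \emph{J. Econometrics} 186.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cattaneo, M., M. Farrell and Y. Feng (2020). Large sample properties of partitioning-based series estimators. \emph{Ann. Statist.} 48.

Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Freund, Y., R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. \emph{STOC}.

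Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gupta, V., C. Jung, G. Noarov, M. Pai and A. Roth (2022). Online multivalid learning. \emph{ITCS}.

Han, P. and L. Wang (2013). Estimation with missing data: beyond double robustness. \emph{Biometrika} 100.

H\'ebert-Johnson, \'U., M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration. \emph{ICML}.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

Kern, C., M. Kim and A. Zhou (2024). Multi-accurate CATE is robust to unknown covariate shifts. arXiv:2405.18206.

Koolen, W. and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. \emph{COLT}.

Liu, L., X. Wang and Y. Wang (2023). Root-$n$ consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

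Negahban, S., P. Ravikumar, M. Wainwright and B. Yu (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist. Sci.} 27.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Semenova, V. and V. Chernozhukov (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econom. J.} 24.

Smucler, E., A. Rotnitzky and J. Robins (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. \emph{Ann. Statist.} 48.

van der Laan, L., A. Luedtke and M. Carone (2024). Doubly robust inference via calibration. arXiv:2411.02771.

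Vovk, V., A. Takemura and G. Shafer (2005). Defensive forecasting. \emph{AISTATS}.

Wang, Y. and R. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Ann. Statist.} 52.

Wu, P., Z. Tan, W. Hu and X.-H. Zhou (2021). Model-assisted inference for covariate-specific treatment effects with high-dimensional data. arXiv:2105.11362.
\par}

\appendix
\section{Proofs for Results in Main Text}

\subsection{Proofs of First Stage Results}

\subsubsection*{Proof of Lemma~\ref{lem:oracle}}

Condition on the first fold, so that the tests are fixed.

\emph{Step 1: Two Exponential Inequalities.}
Fix $\theta\in\Theta$ and let $\rho=\kappa^{-1}(D(Y-\theta_1),1-D\theta_2)'$. Since $M\le e^{2M}/5$,
\[
\|\rho\|\le(|Y_1|+2M+e^{2M})/\kappa\le0.15+0.01\,Y_1^2/M^2.
\]
Jensen's inequality and Assumption~\ref{as:id}(iii) give $\E[e^{\|\rho\|}\mid Z]\le3/2$.

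Take $\phi\in\R^2$ with $y:=\|\phi\|^2\le1$, and put $a=\phi'\E[\rho\mid Z]$. Then $|a|\le1/2$. The power series gives $e^{\pm\phi'\rho}\le1\pm\phi'\rho+y(e^{\|\rho\|}-1)$, so $\E[e^{\pm\phi'\rho}\mid Z]\le1\pm a+y/2$. Now
\[
1+a+y/2\le(1+a)e^y,\qquad e^y(1-a+y/2)\le(1+2y)(1-a+y/2)\le1-a+5y.
\]
Therefore
\begin{equation}\label{eq:exp}
\E[e^{\phi'\rho-y}\mid Z]\le1+a,\qquad\E[e^{-\phi'\rho+y}\mid Z]\le1-a+5y.
\end{equation}

\emph{Step 2: Two Supermartingales.}
Let $\E_{t-1}$ denote expectation given the first fold and the first $t-1$ observations of the second. We have
\[
\E_{t-1}[\rho_t\mid Z_t]=\kappa^{-1}\pi^\star(Z_t)\{\theta^\star(Z_t)-\theta^t(Z_t)\}.
\]
By the first inequality in \eqref{eq:exp},
\[
\E_{t-1}\Big[\sum_\phi W_t(\phi)\,\Big|\,Z_t\Big]\le\sum_\phi W_{t-1}(\phi)+\frac{\pi^\star(Z_t)}\kappa F_t(Z_t,\theta^t(Z_t))'\{\theta^\star(Z_t)-\theta^t(Z_t)\}.
\]
The last term is nonpositive by \eqref{eq:VI}, because $\theta^\star(Z_t)\in\Theta$. Hence $\E\sum_\phi W_N(\phi)\le1$.

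Next define
\[
\overline W(\phi)=W_0(\phi)\exp\sum_{t=1}^N\Big\{-\phi_t'\rho_t+\|\phi_t\|^2+\E_{t-1}\big[\phi_t'\rho_t-5\|\phi_t\|^2\big]\Big\}.
\]
By the second inequality in \eqref{eq:exp} and $1+x\le e^x$, each factor has conditional mean at most one. Hence $\E\sum_\phi\overline W(\phi)\le1$.

By Markov's inequality, both sums are at most $n$ on an event $\mathcal E$ of probability at least $1-2/n$. On $\mathcal E$ we have $W_N(\phi)\overline W(\phi)\le n^2$ for every test, that is,
\begin{equation}\label{eq:alltests}
\sum_{t=1}^N\E_{t-1}[\phi_t'\rho_t]\le5\sum_{t=1}^N\E_{t-1}\|\phi_t\|^2+2\log\frac n{W_0(\phi)}.
\end{equation}

\emph{Step 3: Approximate Orthogonality.}
Work on $\mathcal E$ and fix $(j,A,m,w)$. For functions of $(t,z)$, define the semi-inner product
\[
\langle f,f'\rangle=\frac1N\sum_{t=1}^N\int p_j(x)\one_A(z)\pi^\star(z)f(t,z)f'(t,z)\,dP_Z(z),
\]
with seminorm $\|\cdot\|_*$. Put $u=m^\star-\theta^t_1$ and $v=w^\star-\theta^t_2$. By \eqref{eq:product} and \eqref{eq:signal},
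\begin{equation}\label{eq:Buv}
B_{j,A}=-\langle u,v\rangle.
\end{equation}
Let $\ell=L+\log(1/\nu_A(m,w))$ and $\epsilon^2=\xi\ell/N\le C\sqrt k\,\ell/n$. Every test attached to $(j,A,m,w)$ has $\log(n/W_0(\phi))\le C\ell$.

Take an instrument $h$ from \eqref{eq:instruments}, evaluated at $\theta^t(z)$. Apply \eqref{eq:alltests} with both signs and both unit vectors, and use $p_j^2\le\xi p_j$ and $\pi^\star\ge c$. For every $\lambda=2^{-r}$ in the grid, this gives
\[
|\langle u,h\rangle|+|\langle v,h\rangle|\le C\big(\lambda\|h\|_*^2+\epsilon^2/\lambda\big).
\]
Since $\|h\|_*^2\le C\xi$, the number $\min\{1,\epsilon/\|h\|_*\}$ is at least $cN^{-1/2}$. The grid therefore contains a $\lambda$ within a factor of two of it. With that choice,
\begin{equation}\label{eq:orth}
|\langle u,h\rangle|+|\langle v,h\rangle|\le C(\epsilon\|h\|_*+\epsilon^2).
\end{equation}

\emph{Step 4: The Product Bound.}
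Write $u=e_m+h_m$ and $v=e_w+h_w$, where
\[
e_m=m^\star-m,\qquad h_m=m-\theta_1^t,\qquad e_w=w^\star-w,\qquad h_w=w-\theta_2^t.
\]
Both $h_m$ and $h_w$ are instruments. By \eqref{eq:orth} and the Cauchy--Schwarz inequality,
\[
\|h_m\|_*^2=\langle u,h_m\rangle-\langle e_m,h_m\rangle\le(C\epsilon+\|e_m\|_*)\|h_m\|_*+C\epsilon^2.
\]
Solving this quadratic inequality, and its analogue for $h_w$, gives
\begin{equation}\label{eq:track}
\|h_m\|_*\le C(\|e_m\|_*+\epsilon),\qquad\|h_w\|_*\le C(\|e_w\|_*+\epsilon).
\end{equation}
Applying \eqref{eq:orth} again, now to the opposite residuals, gives
\begin{equation}\label{eq:cross}
|\langle h_m,v\rangle|\le C(\epsilon\|e_m\|_*+\epsilon^2),\qquad|\langle u,h_w\rangle|\le C(\epsilon\|e_w\|_*+\epsilon^2).
\end{equation}
Suppose $\|e_m\|_*\le\|e_w\|_*$. By \eqref{eq:track}, $\|v\|_*\le C(\|e_w\|_*+\epsilon)$, so
\[
|\langle u,v\rangle|\le\|e_m\|_*\|v\|_*+|\langle h_m,v\rangle|\le C\big(\|e_m\|_*\|e_w\|_*+\epsilon\|e_m\|_*+\epsilon^2\big).
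\]
Moreover, $2\epsilon\|e_m\|_*\le\epsilon^2+\|e_m\|_*^2\le\epsilon^2+\|e_m\|_*\|e_w\|_*$. If instead $\|e_w\|_*<\|e_m\|_*$, split $v$ rather than $u$ and use the second bound in \eqref{eq:cross}. In both cases
\[
|\langle u,v\rangle|\le C(\|e_m\|_*\|e_w\|_*+\epsilon^2).
\]
Since $\pi^\star\le1$, this and \eqref{eq:Buv} prove \eqref{eq:oracle}.\qed

\subsubsection*{Proof of Lemma~\ref{lem:bias}}

The right side of \eqref{eq:product} is bounded. The set left uncovered by a partition therefore contributes at most $C\sqrt k/n$ to $B_j$, and
\begin{equation}\label{eq:sum}
|B_j|\le\sum_{r=1}^J|B_{j,A_r}|+C\sqrt k/n.
\end{equation}
At most $J_*$ terms in the sum are nonzero.

\emph{Case (b).} Take $s$-sparse $\alpha,\gamma$ with entries in $[-n,n]$ and round them to the grid. This changes $m_\alpha$ and $w_\gamma$ by at most $C/n$ uniformly. The rounded pair has $\log(1/\nu_A)\le CS$. Since $p_j\le C\sqrt k\,\one_{\cX_j}$, Lemma~\ref{lem:oracle} gives
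\[
|B_{j,A_r}|\le C\big(k^{-1/2}\delta^m_{j,r}\delta^w_{j,r}+\sqrt k\,S/n\big).
\]
Substituting into \eqref{eq:sum} proves the claim.

\emph{Case (a).} Work on the intersection of $\mathcal E$ with the event of Lemma~\ref{lem:lasso}. Fix $j$ and a cell $A$. Use the notation of the previous proof for the single candidate in $\cC_A$, so that $\epsilon^2=\xi L/N$. Let $\Delta$ be $b_A$ minus the Lasso estimate for the model that is correct on $A$. Put
\[
q=\E[p_j(X)\one_A(Z)],\qquad\delta^2=\frac S{n\Pr(Z\in A)},\qquad\omega^2=k\Pr(X\in\cX_j\mid Z\in A).
\]
Lemma~\ref{lem:lasso} and Assumption~\ref{as:design} give
\begin{equation}\label{eq:Delta}
\|\Delta\|_1\le C\sqrt s\,\delta,\qquad\|\Delta'z_A\|_{j,A}^2\le Cq\delta^2.
\end{equation}

The true index lies in $[-M,M]$. Truncation moves the fitted index closer to it, and moves it by at most $(|\Delta'z_A|-M)_+\le(\Delta'z_A)^2$. Using a Taylor expansion in the logistic case, we obtain on $A$
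\begin{align*}
e_m&=\Delta'z_A+R,&|e_m|&\le|\Delta'z_A|&&\text{if the linear model is correct},\\
e_w&=-(w-1)\Delta'z_A+R,&|e_w|&\le C|\Delta'z_A|&&\text{if the logistic model is correct},
\end{align*}
where $|R|\le C(\Delta'z_A)^2$.

If $q\le\epsilon^2$, then $|B_{j,A}|\le Cq\le C\epsilon^2$. Suppose now that $q>\epsilon^2$ and that the linear model is correct. By \eqref{eq:orth}, $\max_l|\langle z_{A,l},v\rangle|\le C\epsilon\sqrt q$. Since $v$ is bounded, \eqref{eq:cross} and \eqref{eq:Delta} give
\begin{align*}
|B_{j,A}|&\le\|\Delta\|_1\max_l|\langle z_{A,l},v\rangle|+|\langle R,v\rangle|+|\langle h_m,v\rangle|\\
&\le C\big(\sqrt s\,\delta\epsilon\sqrt q+q\delta^2+\epsilon^2\big).
\end{align*}
If the logistic model is correct, the same bound follows by splitting $v$ and pairing $u$ with the instruments $(w-1)z_{A,l}$ and $h_w$.

Now $q/\Pr(Z\in A)\le C\omega^2/\sqrt k$ and $\omega\le\sqrt k$. Each of the first two terms is therefore at most $C\omega S/n$, and in all cases
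\begin{equation}\label{eq:first}
|B_{j,A}|\le C(\omega S/n+\sqrt k\,L/n).
\end{equation}
We also have a second bound. In the norm $\|\cdot\|_{j,A}$, the correct fit has error at most $C\sqrt q\,\delta$ and the other fit has error at most $C\sqrt q$. So \eqref{eq:oracle} gives
\begin{equation}\label{eq:second}
|B_{j,A}|\le C\big(q\sqrt{S/(n\underline P)}+\sqrt k\,L/n\big).
\end{equation}
Over the cells, the values of $\omega$ sum to at most $\Gamma$, and the values of $q$ sum to at most $\E p_j(X)\le C/\sqrt k$. Substituting \eqref{eq:first} and \eqref{eq:second} in turn into \eqref{eq:sum} proves the claim.\qed

\subsection{Proofs of Second Stage Results}

In this subsection we condition on $\cT$. We use two properties of the signal:
\begin{equation}\label{eq:props}
\E[\exp(\widetilde Y^2/C)\mid X]\le2,\qquad\Var(\widetilde Y\mid X)\ge c.
\end{equation}
The first holds because $|\widetilde Y|\le C(1+|Y_1|)$. The second holds because $\pi^\star\ge c$ and, given $Z$ and $D=1$, the signal is affine in $Y_1$ with slope at least one.

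Define
\begin{gather*}
\widetilde g=p'Q^{-1}\E[p\widetilde Y],\qquad e=\widetilde Y-\widetilde g(X),\qquad\Sigma=\E[pp'e^2],\qquad\Omega=Q^{-1}\Sigma Q^{-1},\\
\psi(x)=p(x)/\|\Omega^{1/2}p(x)\|,\qquad U_n=\sqrt{n_3}\,Q^{-1}\E_n[pe],\qquad\zeta=\sqrt{k\log n/n}.
\end{gather*}

\begin{lemma}[Linearization]\label{lem:lin}
Suppose Assumption~\ref{as:basis} and \eqref{eq:props} hold and $\zeta\to0$. Then $cI\preceq\Omega\preceq CI$. With probability at least $1-C/n$, we have $\|\widehat\Omega-\Omega\|\le C\zeta$, $\|U_n\|_\infty\le C\sqrt{\log n}$ and, for all $x$,
\begin{equation}\label{eq:lin}
|T(x)-\psi(x)'U_n|\le C\Big\{\zeta\sqrt{\log n}+\sqrt n\max_j|B_j|+\sqrt{n/k}\,|r_k(x)|\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{as:basis} gives $\|p(x)\|_1\le C\sqrt k$ and $\|Q\|_{\rm row}\le C$. The operator norm of a symmetric matrix is at most its row norm, so $cI\preceq Q\preceq CI$. Since $\|\E[p\widetilde Y]\|_\infty\le C/\sqrt k$, the function $\widetilde g$ is bounded. Thus $e$ is conditionally sub-Gaussian and $c\le\E[e^2\mid X]\le C$. This gives the bounds on $\Omega$. Note also that $\E[pe]=0$.

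For integers $r\ge2$,
\[
\E|p_je|^r\le r!\,C^rk^{r/2-1},\qquad\E|p_jp_l|^r+\E|p_jp_le^2|^r\le r!\,C^rk^{r-1}.
\]
For each $j$, the product $p_jp_l$ vanishes identically for all but $C$ indices $l$. Bernstein's inequality and a union bound therefore give, with probability at least $1-C/n$,
\[
\sqrt k\,\|\E_n[pe]\|_\infty+\|\widehat Q-Q\|_{\rm row}+\|\E_n[pp'e^2]-\Sigma\|_{\rm row}\le C\zeta.
\]
This bounds $U_n$. A Neumann series gives $\|\widehat Q^{-1}-Q^{-1}\|_{\rm row}\le C\zeta$. Since $\widehat g-\widetilde g=p'\widehat Q^{-1}\E_n[pe]$,
\[
\sup_x|\widehat g-\widetilde g|\le C\zeta,\qquad\sup_x|\widehat g-\widetilde g-p'Q^{-1}\E_n[pe]|\le C\zeta^2.
\]
The squared fitted residuals thus differ from $e^2$ by at most $C\zeta(1+e^2)$, which yields $\|\widehat\Omega-\Omega\|\le C\zeta$. Hence, uniformly in $x$,
\[
\widehat\sigma(x)=\{1+O(\zeta)\}\|\Omega^{1/2}p(x)\|/\sqrt{n_3}\asymp\sqrt{k/n}.
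\]
Finally, with $B=(B_1,\dots,B_k)'$, we have $\widetilde g-g_0=p'Q^{-1}B-r_k$ and $|p'Q^{-1}B|\le C\sqrt k\|B\|_\infty$. Combining these bounds gives \eqref{eq:lin}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:point}}

The variable $\Xi(x)=\psi(x)'Q^{-1}p(X)e$ has mean zero and variance one. The factor multiplying $e$ is bounded by $C\sqrt k$ and has bounded second moment. Therefore
\begin{equation}\label{eq:moments}
\E|\Xi(x)|^{2+r}\le(C\sqrt k)^r\quad(r=1,2),\qquad\E\exp\{|\Xi(x)|/(C\sqrt k)\}\le2.
\end{equation}
By the Berry--Esseen theorem, $\psi(x)'U_n$ is within $C\sqrt{k/n}$ of $N(0,1)$ in Kolmogorov distance. In both cases of Lemma~\ref{lem:bias}, $\zeta\sqrt{\log n}\le a_n$. Combine \eqref{eq:lin} with Lemma~\ref{lem:bias} and the Lipschitz continuity of $\Phi$, and integrate over $\cT$. The bounds on $\widehat\sigma$ were shown in the proof of Lemma~\ref{lem:lin}.\qed

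\subsubsection*{Proof of Theorem~\ref{thm:band}}

Fix $\cT$ in the event of Lemma~\ref{lem:bias}. Each $\psi(x)$ has at most $C$ nonzero entries, all bounded. So there is a set $\mathcal N\subset\cX$ of size at most $n^C$ such that every $\psi(x)$ is within $\ell_1$ distance $1/n$ of some $\psi(x')$ with $x'\in\mathcal N$. Let $F$ be the distribution function of $\max_{x\in\mathcal N}|\psi(x)'G_0|$, where $G_0\sim N(0,\Omega)$.

By Lemma~\ref{lem:lin} and the rate conditions, with probability at least $1-C/n$,
\[
\Big|\sup_x|T(x)|-\max_{x\in\mathcal N}|\psi(x)'U_n|\Big|=o(1/\sqrt{\log n}).
\]
By \eqref{eq:moments} and Lemma~\ref{lem:cck}(i)--(ii), the distribution function of $\sup_x|T(x)|$ is uniformly within $o(1)$ of $F$.

Now condition also on the third fold, in the event of Lemma~\ref{lem:lin}. With probability at least $1-C/n$ we have $\|\widehat G\|_\infty\le C\sqrt{\log n}$. The statistic \eqref{eq:boot} is then at most $C\sqrt{\log n}$, and it differs from $\max_{x\in\mathcal N}|\psi(x)'\widehat G|$ by at most $C\zeta\sqrt{\log n}$. The covariance matrices of $(\psi(x)'\widehat G)_{x\in\mathcal N}$ and $(\psi(x)'G_0)_{x\in\mathcal N}$ differ entrywise by at most $C\zeta$. By Lemma~\ref{lem:cck}(ii)--(iii), the conditional distribution function of \eqref{eq:boot} is uniformly within
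\[
\eta_n:=C\big(\zeta\log n+\zeta^{1/3}\log^{2/3}n\big)=o(1)
\]
of $F$.

It follows that $F^{-1}(1-\tau-\eta_n)\le c^\star\le F^{-1}(1-\tau+\eta_n)$ with probability at least $1-C/n$. These endpoints depend only on $\cT$, and $F$ is continuous. Hence $\Pr(\sup_x|T(x)|\le c^\star\mid\cT)=1-\tau+o(1)$, uniformly over the values of $\cT$ considered. Integrating gives the coverage claim. The width bound follows from $c^\star\le C\sqrt{\log n}$ and $\widehat\sigma\le C\sqrt{k/n}$.\qed

\subsubsection*{Proof of Corollary~\ref{cor}}

The difference of the two signals is bounded by $C(1+|Y_1|+|Y_0|)$. Given $Z$ and $D=1$, it is still affine in $Y_1$ with slope at least one. So \eqref{eq:props} holds. Its bias vector is the difference of the two bias vectors, each bounded by Lemma~\ref{lem:bias}. The proofs above use no other property of the signal.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

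\emph{Step 1: Construction.}
Under $P_0$, let $X$, $G$, $V$, $D$ and $Y_1,Y_0\in\{-1,1\}$ be independent and uniform. Both models hold with zero coefficients, and $g_0=0$.

The functions $p_j/\sqrt k$ sum to one and boundedly many are nonzero at $x_0$. So we may fix $j$ with $p_j(x_0)\ge c\sqrt k$. Let $\mathcal K$ be the union of the cubes that meet $\cX_j$. Since $J_x\le k$, its volume satisfies $|\mathcal K|\le C/J_x$. For a small constant $c_1$, set
\[
a=\sqrt{c_1JS/n}\to0,\qquad f=\min\big\{1/2,\sqrt{c_1kJ_zS/n}\big\}\,p_j/\sqrt k.
\]
We choose $c_1$ so that
\begin{equation}\label{eq:budget}
10a^2|\mathcal K|+\int f^2\le\frac{J_zS}{10n}.
\end{equation}

Let $d_1=d-d_x-1$. For a subset $I\subset\{1,\dots,d_1\}$ of size $s$, define
\[
U_I=s^{-1/2}\sum_{l\in I}V_l,\qquad q=P_0(|aU_I|\le1/2),\qquad\iota_I=q^{-1}\one\{|aU_I|\le1/2\}.
\]
By Chebyshev's inequality, $1-q\le4a^2\le1/2$. Choose one subset $I_r$ for each value $r$ of $G$, and write $\mathbf I=(I_r)$. Let $P_{\mathbf I}$ be the law of $(Y,D,Z)$ whose density $\Lambda_{\mathbf I}$ with respect to $P_0$ is one when $X\notin\mathcal K$, and is
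\[
\iota_{I_r}\big\{1+aDYU_{I_r}+(1-D)f(X)\sgn U_{I_r}\big\}\qquad\text{when }X\in\mathcal K,\ G=r.
\]
By symmetry in $V$, this integrates to one given $(X,G)$. On $\{X\in\mathcal K,G=r\}$,
\[
m^\star=aU_{I_r}\in[-1/2,1/2],\qquad\pi^\star=(2+f\sgn U_{I_r})^{-1}\in[2/5,2/3],
\]
and $V$ has conditional density $\iota_{I_r}(1+f\sgn U_{I_r}/2)$. Generate the potential outcomes independently of $D$ given $Z$. Then Assumptions~\ref{as:id} and~\ref{as:cells} hold.

We next check Assumption~\ref{as:design}. The conditional density of $V$ is at most $5/2$, which gives the upper bound. The density is at least $3/4$ outside a set of $P_0$-probability at most $4a^2$. Also $\E_0|b'V|\ge\|b\|/\sqrt3$, by H\"older's inequality and $\E_0(b'V)^4\le3\|b\|^4$. The conditional mean of $|b'V|$ is thus at least $\frac34(3^{-1/2}-2a)\|b\|$, which gives the lower bound.

Under $P_{\mathbf I}$ we have $g_0=\frac a2\E_0[\iota_I|U_I|]\,f$, where $\E_0[\iota_I|U_I|]\ge3^{-1/2}-2a$ does not depend on $I$. This is a multiple of $p_j$, so $r_k=0$ and $P_{\mathbf I}\in\mathcal P_n$. Its value at $x_0$ is
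\begin{equation}\label{eq:gap}
t_n\ge c\sqrt{JS/n}\,\min\big\{1,\sqrt{kJ_zS/n}\big\}\ge c\,b_n\sqrt{k/n}.
\end{equation}

\emph{Step 2: Indistinguishability.}
Let $\varphi$ be a permutation-invariant function on $\{-1,1\}^s$, and let $H=|I\cap I'|$. Let $\beta_i$ be the sum of the squared degree-$i$ coefficients in the multilinear expansion of $\varphi$. Coefficients of equal degree are equal, so
\[
0\le\Cov_0(\varphi(V_I),\varphi(V_{I'}))=\sum_{i=1}^s\beta_i\binom Hi\Big/\binom si\le\frac Hs\Var_0(\varphi).
\]
We apply this to $\iota_I$, $\iota_IU_I$ and $\iota_I\sgn U_I$, whose variances are at most $8a^2$, $4$ and $2$.

Condition on $X=x\in\mathcal K$ and $G=r$, and write $I=I_r$ and $I'=I'_r$. Average over $(D,Y)$ and drop the terms that are odd in $V$. The conditional mean of $\Lambda_{\mathbf I}\Lambda_{\mathbf I'}$ is then
\begin{align*}
&\E_0[\iota_I\iota_{I'}]+\frac{a^2}2\E_0[\iota_IU_I\,\iota_{I'}U_{I'}]+\frac{f(x)^2}2\E_0[\iota_I\sgn U_I\;\iota_{I'}\sgn U_{I'}]\\
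&\qquad\le1+\frac Hs\{10a^2+f(x)^2\}.
\end{align*}
With $H_r=|I_r\cap I_r'|$, inequality \eqref{eq:budget} gives
\[
\big(\E_0[\Lambda_{\mathbf I}\Lambda_{\mathbf I'}]\big)^n\le\exp\Big(\frac L{10}\sum_rH_r\Big).
\]

Let $\bar P$ be the mixture of the $P_{\mathbf I}^n$ over independent uniform subsets $I_r$. For two independent draws, the $H_r$ are independent and hypergeometric. Their moment generating functions are bounded by those of the corresponding binomials (Hoeffding, 1963, Theorem 4). Since $L\le2\log d$ and $J_zs^2\le n^2\le d^{2/3}$,
\[
1+\chi^2(\bar P,P_0^n)\le\Big(1+\frac s{d_1}e^{L/10}\Big)^{sJ_z}\le\exp\big(d^{2/3+1/5}/d_1\big)\to1.
\]
The total variation distance between $\bar P$ and $P_0^n$ therefore tends to zero.

\emph{Step 3: Conclusion.}
Under $P_0$, an interval as in (i) contains both $0$ and $t_n$ with probability at least $1-2\tau-o(1)$. With \eqref{eq:gap}, this proves (i).

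For (ii), pass to a subsequence on which $b_n$ is bounded away from zero, and suppose such an estimator $\check g$ exists. Uniform normality gives $P_0^n(\check g\le0)\to1/2$ and $\bar P(\check g\le t_n)\to1/2$. By Step 2, $P_0^n(0<\check g\le t_n)\to0$. On the other hand, \eqref{eq:gap} and the bound on the standard error show that this probability is at least $\Phi(c')-1/2-o(1)$ for some $c'>0$. This is a contradiction.\qed

\section{Supporting Lemma for the First Stage}

The following Lasso bound is of a standard type (compare Negahban et al., 2012). We prove it under our assumptions.

\begin{lemma}[Pilot Rates]\label{lem:lasso}
Suppose Assumptions~\ref{as:id}, \ref{as:cells} and~\ref{as:design} hold. With probability at least $1-C/n$, on every cell $A$ the error $\Delta$ of the Lasso for the correct model satisfies
\[
\|\Delta\|_1\le4\sqrt s\|\Delta\|,\qquad\|\Delta\|^2\le\frac{CS}{n\Pr(Z\in A)}.
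\]
\end{lemma}

\begin{proof}
Since $J\le1/\underline P\le n$, it suffices to treat one cell with failure probability $C/n^2$. Chernoff's bound gives $N_A\ge N\Pr(Z\in A)/2$ with probability at least $1-n^{-2}$. Condition on which observations lie in $A$. They are then i.i.d.\ from the law given $Z\in A$.

The score coordinates, $D(Y-m^\star)Z_{A,l}$ or $(D-\pi^\star)Z_{A,l}$, are centred and sub-Gaussian with a scale depending only on $M$. For large $c_0$, their averages are all at most $\lambda_A/2$ in absolute value with probability at least $1-n^{-2}$. Symmetrization, contraction and the bounded differences inequality give, with the same probability,
\begin{equation}\label{eq:contract}
\sup_{\|b\|_1\le1}\big|\E_A[D|b'Z_A|]-\E[D|b'Z_A|\mid Z\in A]\big|\le C\sqrt{L/N_A}.
\end{equation}

Let $\chi(t)=\sqrt{1+t^2}-1$. On $t\ge0$ this function is convex and increasing, and $\min(t^2,t)/3\le\chi(t)\le\min(t^2,t)$. When the index moves by $t$ from its true value, each loss exceeds its linear approximation by at least $c\chi(D|t|)$. This is immediate for squared loss. For logistic loss it follows from the curvature on $[-M-1,M+1]$ when $|t|\le1$, and then from convexity when $|t|>1$.

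Let $I$ be the support of $b_A$. Optimality of the Lasso and Jensen's inequality give
\[
c\,\chi\big(\E_A[D|\Delta'Z_A|]\big)\le\frac{\lambda_A}2\big(3\|\Delta_I\|_1-\|\Delta_{I^c}\|_1\big).
\]
The left side is nonnegative, so $\|\Delta\|_1\le4\sqrt s\|\Delta\|$. Assumption~\ref{as:design}, \eqref{eq:contract} and $S/N_A\to0$ then give $\E_A[D|\Delta'Z_A|]\ge c\|\Delta\|$. Hence
\[
\min(\|\Delta\|^2,\|\Delta\|)\le C\lambda_A\sqrt s\,\|\Delta\|.
\]
Since $\lambda_A\sqrt s\to0$, this implies $\|\Delta\|\le C\lambda_A\sqrt s$.
\end{proof}

\section{High Dimensional Probability Results}

\begin{lemma}[Gaussian Approximation of Maxima]\label{lem:cck}
Let $\Xi_1,\dots,\Xi_n$ be i.i.d.\ centred vectors in $\R^q$ whose coordinates have unit variance. Let $G$ be centred Gaussian with the same covariance, and let $F(t)=\Pr(\|G\|_\infty\le t)$. The following hold with a universal constant $C$.
\begin{enumerate}[(i)]
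\item If $K\ge1$, $\E|\Xi_{1l}|^{2+r}\le K^r$ for $r=1,2$, and $\E e^{|\Xi_{1l}|/K}\le2$ for all $l$, then
\[
\sup_t\Big|\Pr\Big(\Big\|n^{-1/2}\sum_i\Xi_i\Big\|_\infty\le t\Big)-F(t)\Big|\le C\{K^2\log^7(qn)/n\}^{1/6}.
\]
\item $F(t+\delta)-F(t)\le C\delta\sqrt{\log(2q)}$ for all $t$ and all $\delta>0$.
\item If $G'$ is centred Gaussian and its covariance differs entrywise from that of $G$ by at most $\delta$, then
\[
\sup_t|\Pr(\|G'\|_\infty\le t)-F(t)|\le C\delta^{1/3}\{1\vee\log(2q/\delta)\}^{2/3}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (ii) are Proposition 2.1 and Lemma A.1 (Nazarov's inequality) of Chernozhukov et al.\ (2017). Part (iii) is Theorem 2 of Chernozhukov et al.\ (2015). The last two are applied to the vectors $(G,-G)$ and $(G',-G')$.
\end{proof}

\end{document}
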